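\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,fullpage,indentfirst}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{CRP-Tree revisited: Short proofs and a correction\\ for a phylogenetic association test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CRP-Tree test of Zhang, Preising, Schumer and Palacios detects association between a binary trait and a phylogeny. It rests on two results: their model produces a tree with a monophyletic color as the attachment parameter $\alpha$ tends to infinity, and their two p-values, $p_S$ and $p_T$, are asymptotically valid. We prove the first result with one union bound, which also gives the error term $N^2/\alpha$ for trees with $N$ tips. We prove the validity of $p_S$ by counting ranks. No limit is taken, so the conclusion holds for every simulation size. The corresponding claim for $p_T$ is false as stated. We give counterexamples at levels above $1/2$ and prove that $2p_T$ is always valid. The other two theorems of their paper are also proved in a few lines each.
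\end{abstract}

\noindent\textbf{Keywords:} Phylogenetic signal, Permutation test, Monophyly, Coalescent.

\tableofcontents

\section{Introduction}\label{sec:1}

Closely related organisms often share a trait, and one would like to know whether they do so more often than chance allows. For example, if each tip of a viral phylogeny is colored by its host species, large clades of one color suggest transmission within species. A standard approach compares a summary of the colored tree with its values after the colors are shuffled \citep{SM}. \citet{ZPSP}, hereafter ZPSP, derive such a summary from the \textbf{CRP-Tree model}, in which a parameter $\alpha$ makes new tips prefer tips of their own color. All references to ZPSP are to the arXiv version of February 2023.

ZPSP state four theorems. The main result on the test is their Theorem~10, which says that two p-values $p_S$ and $p_T$ are asymptotically valid. Its proof uses two lemmas, the law of large numbers, the portmanteau lemma, the continuous mapping theorem and an inequality of \citet{Harrison}. The main result on the model is their Theorem~7, which describes the limit $\alpha\to\infty$. Its proof starts from the likelihood, classifies trees by their number of same-color attachments, finds the limiting probability of each tree, and then enumerates trees. Their Theorems~2 and~8 give the null distribution of the tree and the mean number of same-color attachments. We know of no later treatment of these results by other authors.

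The closest general results concern Monte Carlo tests. The rank argument for their validity goes back to \citet{Dwass} and \citet{Barnard}. \citet[Theorem~2]{HG} prove it for a fixed statistic under a group of transformations, and \citet{Sornwanee} treats randomized scores in conformal prediction. ZPSP mention the work of Hemerik and Goeman in their discussion, but handle their own randomized statistic by a limit. A second line of work shows that twice an average of p-values is a p-value \citep{Ruschendorf,Meng,VW}; see \citet{BR} for recent bounds of this type. We use both arguments and claim neither as new. Both are written out below, so that our proofs quote nothing from these papers or from ZPSP.

In this article, we work with the random choices that build the tree and avoid its likelihood. When $\alpha$ is large, with high probability every tip joins its own color whenever it can, and Theorem~7 of ZPSP follows at once. When $\alpha=1$, the choices ignore the colors, so the observed and simulated statistics are conditionally i.i.d., simulation error included. This gives a stronger form of the $p_S$ half of their Theorem~10. \textbf{We do not prove the $p_T$ half as stated, because it is false.} We disprove it and replace it with a bound that loses a factor of two.

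Section~\ref{sec:2} fixes terminology, and Section~\ref{sec:3} treats the null model. Section~\ref{sec:4} proves the results on the CRP-Tree model, and Section~\ref{sec:5} proves those on the test. Section~\ref{sec:6} contains the counterexamples, and Section~\ref{sec:7} says what remains open.

\section{Preliminaries}\label{sec:2}

Trees are rooted and binary with $N$ tips. A \textbf{coloring} makes $B$ tips blue and $N-B$ red, where $2\le B\le N-2$ as in ZPSP. We use three kinds of tree.
\begin{enumerate}
\item A \textbf{ranked tree shape} $T_N$ has unlabeled tips and a total order on its internal nodes in which ancestors precede descendants.
\item A \textbf{ranked partially labeled tree} $T^\ell$ is a ranked tree shape with a coloring.
\item A \textbf{planar version} of either kind of tree also specifies the left and the right child of each internal node. Tossing an independent fair coin at each internal node gives a uniform planar version.
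\end{enumerate}
A \textbf{clade} is the set of tips descending from a node; a single tip is a clade. A \textbf{cherry} is a clade of size two, and $C_S(T^\ell)$ is the number of cherries whose tips have the same color. The tree $T^\ell$ is \textbf{perfect} if the blue tips or the red tips form a clade, and \textbf{exactly perfect} if both do. We write
\[
\theta=\frac{2B(N-B)}{N(N-1)}
\]
for the probability that a uniform coloring gives two specified tips different colors.

\section{The null model}\label{sec:3}

The null coalescent starts from the $N$ colored tips and repeatedly merges a uniformly chosen pair of lineages. The count of planar versions in the next proof adapts that of \citet{Tajima}.

\begin{theorem}[ZPSP, Theorem 2]\label{thm:null}
Under the null coalescent,
\[
\PP(T^\ell)=\frac{2^{N-1-C_S(T^\ell)}}{(N-1)!\binom NB}.
\]
\end{theorem}
\begin{proof}
Give the tips distinct names, and at each merger choose a uniform ordered pair (left, right). There are $\prod_{k=2}^N k(k-1)=N!(N-1)!$ equally likely histories. Each planar version of $T^\ell$ arises from $B!(N-B)!$ of them, one for each way of naming its tips. There are $2^{N-1-C_S(T^\ell)}$ planar versions, since ranks and colors distinguish the two children of every node unless they are tips of the same color.
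\end{proof}

\section{The attachment model}\label{sec:4}

The CRP-Tree model with parameter $\alpha\ge1$ grows a planar tree as follows.
\begin{enumerate}
\item Draw a uniform coloring $C=(C_1,\dots,C_N)$ of the tips $1,\dots,N$.
\item Join tip $2$ (left) and tip $1$ (right) at the root.
\item For $k=3,\dots,N$, choose $A_k\in\{1,\dots,k-1\}$ at random, giving weight $\alpha$ to each tip of color $C_k$ and weight $1$ to each other tip. Replace tip $A_k$ by a cherry with $k$ on the left and $A_k$ on the right. We say that $k$ \textbf{attaches} to $A_k$.
\end{enumerate}
Internal nodes are ranked by order of creation. Forgetting planarity and tip numbers gives $T^\ell$. The number of same-color attachments is
\[
S=\sum_{k=3}^N\mathds{1}(C_k=C_{A_k}).
\]
New tips always go to the left, so $k$ and $A_k$ remain the rightmost tips of the two subtrees of the node created at step $k$. Hence $S$ can be read from the planar tree:
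\begin{equation}\label{eq:S}
S=\#\{\text{non-root internal nodes whose two subtrees have rightmost tips of the same color}\}.
\end{equation}

When $\alpha=1$ all weights are equal, so
\begin{equation}\label{eq:indep}
A=(A_3,\dots,A_N)\text{ is independent of }C.
\end{equation}
In this case a uniform tip splits at each step. The colored planar tree is therefore uniform, as it was in the proof of Theorem~\ref{thm:null}, and $T^\ell$ has the law of the null coalescent.

\subsection{Perfect trees}

\begin{theorem}[ZPSP, Theorem 7, with a rate]\label{thm:perfect}
The probabilities that $T^\ell$ is perfect, exactly perfect, and perfect but not exactly perfect are within $N^2/\alpha$ of
\[
1,\qquad \theta,\qquad 1-\theta,
\]
respectively. In particular, they converge to these values as $\alpha\to\infty$.
\end{theorem}
\begin{proof}
Let $G$ be the event that every tip attaches to a tip of its own color whenever one is present. At such a step its own color has total weight at least $\alpha$, and the other color has total weight at most $N$. A union bound over the steps gives $\PP(G^c)\le N^2/\alpha$.

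Let $r$ be the first tip with $C_r\ne C_1$. When it is added, it is a clade by itself. On $G$, each later tip joins this clade if and only if its color is $C_r$, so the final tree is perfect. The remaining tips also form a clade if and only if this clade hangs directly from the root, that is, if and only if $r=2$. Finally, $\PP(r=2)=\PP(C_1\neq C_2)=\theta$.
\end{proof}

\noindent\textbf{Remark:} The proof needs no description of perfect trees in terms of $S$. The description in Lemma~6 of ZPSP is in fact inaccurate. For $C=(\text{blue},\text{red},\text{blue},\text{red})$ and $A_3=A_4=1$ we have $S=N-3$, but the only cherry is mixed, so the tree is not perfect.

\subsection{The mean of $S$}

\begin{theorem}[ZPSP, Theorem 8]\label{thm:mean}
If $\alpha=1$, then $\EE[S]=(N-2)(1-\theta)$. For every $\alpha\ge1$,
\[
\EE[S]=\frac1{\binom NB}\sum_{k=3}^N\sum_{i=0}^{k-1}\frac{\alpha i}{k-1-i+\alpha i}\binom{k-1}{i}\left[\binom{N-k}{B-i-1}+\binom{N-k}{N-B-i-1}\right],
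\]
where $\binom ab=0$ unless $0\le b\le a$.
\end{theorem}
\begin{proof}
If $\alpha=1$, then by \eqref{eq:indep} each of the $N-2$ attachments joins equal colors with probability $1-\theta$. In general, $\binom{k-1}{i}$ times the bracket counts the colorings in which exactly $i$ earlier tips share the color of tip $k$. The two terms correspond to $C_k$ being blue or red. Given such a coloring, tip $k$ attaches to its own color with probability $\alpha i/(k-1-i+\alpha i)$.
\end{proof}

\noindent\textbf{Remark:} This count appears in the appendix of ZPSP, as an interpretation of a formula derived there from hypergeometric distributions. The sum over $k$ is present in that appendix but missing from their statement.

\section{Validity of the association test}\label{sec:5}

\subsection{The two p-values}

Let $T^{\ell,0}$ be the observed tree and $T_N$ its ranked shape. The null hypothesis is $\alpha=1$. Fix simulation sizes $K,M\geq1$. Every draw below uses fresh independent randomness.

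For the first p-value, draw $K$ uniform colorings of $T_N$ to obtain $T^{\ell,1},\dots,T^{\ell,K}$. For $j=0,\dots,K$, let $\hat\mu_j$ be the average of $S$ over $M$ uniform planar versions of $T^{\ell,j}$. It estimates the average $\mu_j$ over all planar versions. Set
\[
p_S=\frac{1+\sum_{j=1}^K\mathds{1}(\hat\mu_j\ge\hat\mu_0)}{1+K}.
\]

For the second, let $S^{obs}_1,\dots,S^{obs}_M$ be the values of $S$ on $M$ uniform planar versions of $T^{\ell,0}$. Obtain each of $S_1,\dots,S_K$ from a uniform coloring of $T_N$ and a uniform planar version of the result. Set
\[
p_T=\frac1M\sum_{i=1}^M p_i,\qquad p_i=\frac{1+\sum_{j=1}^K\mathds{1}(S_j\ge S_i^{obs})}{1+K}.
\]

A p-value $p$ is \textbf{valid} if $\PP(p\le u)\le u$ under the null hypothesis for all $u\in[0,1]$. It is \textbf{asymptotically valid} if this inequality holds in the limit of large simulation sizes, with $N$ and $B$ fixed. This is the meaning used in the proof of Theorem~10 of ZPSP.

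\subsection{Validity by counting ranks}

\begin{theorem}[ZPSP, Theorem 10, strengthened for $p_S$ and corrected for $p_T$]\label{thm:valid}
Let $\alpha=1$. For all $K,M\ge1$ and $u\in[0,1]$,
\[
\PP(p_S\le u\mid T_N)\le u\qquad\text{and}\qquad \PP(p_T\le u\mid T_N)\le 2u.
\]
The same bounds therefore hold unconditionally, and in any limit of $K$ and $M$.
\end{theorem}
\begin{proof}
Condition throughout on $A$, which determines $T_N$. By \eqref{eq:indep}, the observed coloring and the $K$ simulated colorings are i.i.d. The same randomized rule is applied independently to each, so $\hat\mu_0,\dots,\hat\mu_K$ are i.i.d. Put $R_j=\#\{i\in\{0,\dots,K\}:\hat\mu_i\ge\hat\mu_j\}$ and $t=u(K+1)$. At most $t$ indices $j$ have $R_j\le t$, because the one among them with the smallest $\hat\mu_j$ counts all of them in its $R_j$. By symmetry,
\[
\PP(p_S\le u)=\PP(R_0\le t)=\frac{\EE[\#\{j:R_j\le t\}]}{K+1}\le u.
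\]

For each $i$, the variables $S_i^{obs},S_1,\dots,S_K$ are also i.i.d., so the same count shows that $p_i$ is valid. Write $x_+=\max(x,0)$. Markov's inequality and convexity give
\[
u\,\PP(p_T\le u)\le\EE[(2u-p_T)_+]\le\frac1M\sum_{i=1}^M\EE[(2u-p_i)_+]=\int_0^{2u}\PP(p_1\le x)\,dx\le 2u^2 .
\]
Divide by $u$. The case $u=0$ is trivial because $p_T>0$.
\end{proof}

\noindent\textbf{Remark:} The first paragraph does not depend on what the rule is. It covers the exact means $\mu_j$, which is Lemma~9 of ZPSP, and any approximate sampler of planar versions applied in the same way to every coloring. It also closes a gap. ZPSP pass from $\hat\mu_j$ to $\mu_j$ by their Lemma~11, which asserts that $X_n\to X$ in probability implies $\mathds{1}(X_n\ge c)\to\mathds{1}(X\ge c)$ in probability. This fails at ties, as $X_n=-1/n$ and $X=c=0$ show, and the tie $\mu_j=\mu_0$ has positive probability.

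\section{Counterexamples}\label{sec:6}

We now show that $p_T$ is not asymptotically valid. Nothing above depends on this section. Let $\alpha=1$ and put
\[
q=q(T^{\ell,0})=\PP(S_1\ge S_1^{obs}\mid T^{\ell,0}).
\]
Given $T^{\ell,0}$, the two samples defining $p_T$ are independent, and each is i.i.d.\ on a finite set. Their empirical distributions converge, so $p_T\to q$ in probability as $K,M\to\infty$. If $u$ is not one of the finitely many values of $q$, it follows that
\begin{equation}\label{eq:limit}
\PP(p_T\le u\mid T_N)\longrightarrow\PP(q\le u\mid T_N).
\end{equation}

\subsection{The balanced tree with eight tips}

Let $T_8$ be fully balanced, with any ranking, and let $B=4$. Each half of the tree consists of two cherries. Let $Z_n$ denote a Binomial$(n,1/2)$ variable. By \eqref{eq:S}, under a uniform planar version a half contributes to $S$
\begin{itemize}
\item $3$, if it has a single color;
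\item $2$, if it has a blue cherry and a red cherry;
\item $1+Z_1$, if it has exactly one mixed cherry;
\item $Z_1$, if it has two mixed cherries.
\end{itemize}
Given the coloring, the two contributions are independent. The $70$ colorings fall into the five classes of Table~\ref{tab:eight}. Summing over the classes gives
\[
70\,\PP(S_1\ge s\mid T_8)=70,\ 66,\ 58,\ 38,\ 14,\ 2,\ 2\qquad\text{for }s=0,1,\dots,6,
\]
and these numbers give the last column. For example, the third entry is $(58+2\cdot38+14)/4=37$.

\begin{table}[h]
\centering
\begin{tabular}{|l|r|c|r|}
\hline
Class of coloring & Number & Law of $S^{obs}_1$ & $70q$\\
\hline
One half blue, the other red & 2 & $6$ & 2\\
A blue cherry and a red cherry in each half & 4 & $4$ & 14\\
One mixed cherry in each half & 32 & $2+Z_2$ & 37\\
Two mixed cherries in one half, none in the other & 16 & $2+Z_1$ & 48\\
Four mixed cherries & 16 & $Z_2$ & 65\\
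\hline
\end{tabular}
\caption{\textbf{The limit $q$ of $p_T$ on the balanced tree with $N=8$ and $B=4$.}}
\label{tab:eight}
\end{table}

Since $37/70<0.53<48/70<0.70<65/70$, equation \eqref{eq:limit} gives
\[
\PP(p_T\le0.53\mid T_8)\to\frac{38}{70}>0.54,\qquad
\PP(p_T\le0.70\mid T_8)\to\frac{54}{70}>0.77 .
\]

\subsection{Trees of every size}

Averaging over the tree shape does not restore validity.

\begin{proposition}\label{prop:false}
Let $\alpha=1$, $N\ge5$ and $B=\lfloor N/2\rfloor$. There is a level $u<1$ such that $\PP(p_T\le u)\to1$ as $K,M\to\infty$.
\end{proposition}
\begin{proof}
There are finitely many trees, so by \eqref{eq:limit} it suffices to show that $q<1$ for each of them. We have
\[
1-q\ \ge\ \PP(S_1^{obs}\ge1\mid T^{\ell,0})\;\PP(S_1=0\mid T_N),
\]
and we show that both factors are positive.

One subtree of the root has at least three tips, and two of them share a color. Their most recent common ancestor is not the root, and some planar version makes them the rightmost tips of its two subtrees. This version has $S\ge1$ by \eqref{eq:S}.

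For the second factor, we claim that every binary tree has a planar version and an assignment of two colors to its tips such that:
\begin{enumerate}
\item at each internal node, the two subtrees have rightmost tips of different colors;
\item the color of the rightmost tip of the tree outnumbers the other color by $0$ or $1$.
\end{enumerate}
This is clear for one tip. For a larger tree, apply the claim to the two subtrees of the root, and exchange the colors in one of them if necessary so that their rightmost tips differ. The total numbers of blue and red tips then differ by at most one. Place on the right a subtree whose rightmost color is not in the overall minority. This proves the claim. After exchanging the colors everywhere if necessary, we obtain a planar tree of shape $T_N$ with $\lfloor N/2\rfloor$ blue tips and $S=0$.
\end{proof}

\noindent\textbf{Remark:} The proof is unchanged if the root is also counted in $S$, as it is in Algorithm~1 of ZPSP. Their argument for $p_T$ fails at its last step, which treats an average of permutation p-values as a permutation p-value.

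\section{Discussion and Extensions}\label{sec:7}

We have proved Theorems~2, 7 and~8 of ZPSP and the $p_S$ half of their Theorem~10 directly from the definitions, with no auxiliary lemmas. Their Theorem~7 now has an explicit error term, and $p_S$ is valid at the simulation sizes used in practice.

For $p_T$, rejecting when $p_T\le u/2$ always gives a test of level $u$. Our counterexamples concern large levels and do not show that the rule $p_T\le0.05$ rejects too often. Indeed, that rule was conservative in the simulations of ZPSP. We do not know whether the factor two in Theorem~\ref{thm:valid} can be removed for $u\le1/2$.

\subsection{Removing the planar simulation}

Equation \eqref{eq:S} also gives the means $\mu_j$ exactly. For a colored tree, let $b_v$ be the probability that the rightmost tip below $v$ is blue in a uniform planar version. Then $b_v=1$ at a blue tip, $b_v=0$ at a red tip, and $b_v=(b_{v'}+b_{v''})/2$ at a node with children $v'$ and $v''$. Disjoint subtrees use independent coins, so
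\[
\mu=\sum_{v}\big[b_{v'}b_{v''}+(1-b_{v'})(1-b_{v''})\big],
\]
where the sum is over the non-root internal nodes. This takes $O(N)$ arithmetic operations. By the remark after Theorem~\ref{thm:valid}, using $\mu_j$ in place of $\hat\mu_j$ gives a valid p-value, with $O(KN)$ operations in total and no sampling of planar versions.

\end{document}
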